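# Spurious Grouped Heteroskedasticity and Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted grouped fixed effects (WGFE) estimator sorts the individuals of a panel by both means and variances. This paper asks what it does with a group that the data do not need. Consider a long panel with one spare group and i.i.d. errors from a normal scale mixture. If the kurtosis is below five, the spare group is spent on means. If it is above five, the estimator cuts the largest true group into a calm half and a noisy half with the same time path, and the statistic proposed for testing group homoskedasticity diverges. For a concave criterion with relative risk aversion $\rho$, the threshold is $1+2/\rho$. For a fixed number $T\ge3$ of periods and spherical Student errors, I find all globally optimal partitions into two groups. They switch from half-spaces to a ball at exactly $T+2$ degrees of freedom.

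## 1. Introduction

Researchers who model unobserved heterogeneity with latent groups rarely know how many groups there are, and allowing a few too many is a natural precaution. When groups may also differ in variance, this precaution can create the very finding that the model was built to detect.

The grouped fixed effects (GFE) model of Bonhomme and Manresa (2015) is
$$y_{it}=x_{it}'\theta^0+\alpha^0_{g_i^0t}+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1.1}$$
where $g_i^0\in\{1,\dots,G^0\}$ is unobserved. Rivero (2023) lets the error variance depend on the group, and proposes the WGFE estimator, which minimizes the size-weighted average of $G$ group standard deviations. That paper compares GFE to a risk neutral agent and WGFE to a risk averse one, and suggests testing group homoskedasticity with the gap between the two criteria. Its theory takes $G=G^0$.

I ask what happens when $G>G^0$. Some true group must then be cut. It can be cut by location, which yields two time paths with a common variance, or by scale, which yields two variances with a common time path. The second outcome looks like the discovery of heterogeneity that GFE missed. Which cut does WGFE choose?

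I give two answers. In short panels with spherical Student errors, the cut is purely by location when the degrees of freedom exceed $T+2$, and purely by scale when they fall below $T+2$ (Theorem 1). In long panels with i.i.d. errors, the choice is governed by the product of the kurtosis less one and the risk aversion of the criterion (Theorem 2). For normal scale mixtures and one spare group, the critical kurtosis is infinite for GFE, five for WGFE, and three for the Gaussian classification likelihood. The square root therefore has a margin of safety that the likelihood lacks, although Laplace errors already exceed it.

Section 2 presents the criteria and a dual form of the two-group problem. Section 3 states the theorems and Section 4 illustrates them. Proofs are in the Appendix.

### 1.1. Related Literature

The closest work is Rivero (2023) and the equivalent square-root estimator of Aguilar Loyo and Boot (2025). Without covariates, the criterion is the barycentric $k$-means objective of Yang and Tabak (2019). In one dimension it is the stratification objective of Dalenius (1950). These last two papers give first-order conditions for an optimal partition. In the Student model both kinds of cut satisfy those conditions, so choosing between them requires a global argument.

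Overspecified $G$ is studied in the supplement to Bonhomme and Manresa (2015) and by Liu et al. (2020), for criteria that do not estimate group variances. The way $k$-means cuts a homogeneous population is studied by Cox (1957), Tarpey et al. (1995) and Chakravarti et al. (2019). There every boundary is a hyperplane, so a cut by scale cannot occur. Bryant and Williamson (1978) show that classification likelihood estimates are asymptotically biased, and Box (1953) shows that kurtosis distorts variance tests with known groups. Box's effect multiplies the statistic by a constant, while the effect found here changes its order. To my knowledge, neither threshold for the optimal grouping has appeared before.

The proof of Theorem 1 uses the classical representation of spheres as unit vectors of a Lorentzian form. The value $T+2$ is also where the extremal function in the weighted Poincaré inequality for Student laws changes from linear to quadratic (Bonnefont et al., 2016; Huguet, 2023). My integration by parts identities are the eigenvalue equations behind that fact. The normal case of Lemma 1 is a known bound for a ratio of Bessel functions (Amos, 1974).

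## 2. Weighted Grouping with Spare Groups

### 2.1. Estimation

Dropping the time subscript denotes a vector in $\mathbb R^T$. Fix a slope estimate $\widehat\theta$ and a grouping $\gamma$ into at most $G$ groups. Let $P_h$ be the share of group $h$, let $\widehat\alpha_h$ be its mean of $y_i-x_i\widehat\theta$, and put
$$\widehat\sigma_h^2=\frac1{NP_hT}\sum_{i\in h}\|y_i-x_i\widehat\theta-\widehat\alpha_h\|^2 .$$
The estimated grouping $\widehat\gamma$ is any global minimizer of
$$Q_\phi(\gamma)=\sum_hP_h\,\phi(\widehat\sigma_h^2).$$
Here $\phi:[0,\infty)\to\mathbb R$ is concave, strictly increasing, and twice differentiable at the error variance $\sigma^2$. Splitting a group never raises $Q_\phi$, so allowing fewer than $G$ groups is harmless. The relative risk aversion of the criterion is
$$\rho=-\sigma^2\phi''(\sigma^2)/\phi'(\sigma^2).$$
GFE has $\phi(s)=s$ and $\rho=0$. WGFE has $\phi(s)=\sqrt s$ and $\rho=1/2$. The Gaussian classification likelihood with a variance floor below $\sigma^2$ has $\phi(s)=\log s$, continued linearly below the floor, and $\rho=1$.

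### 2.2. Connection to GFE estimation

The statistic of Rivero (2023) is $\tau_{NT}=d_{NT}\widehat J$, where $d_{NT}\to\infty$ and
$$\widehat J=\sum_hP_h\widehat\sigma_h^2-\Big(\sum_hP_h\widehat\sigma_h\Big)^2$$
is evaluated at $\widehat\gamma$. With $\bar\alpha=\sum_hP_h\widehat\alpha_h$, the squared WGFE criterion equals
$$\text{total variance}-\frac1T\sum_hP_h\|\widehat\alpha_h-\bar\alpha\|^2-\widehat J .$$
Thus WGFE chooses its groups partly in order to make the test statistic large.

### 2.3. Geometry of two groups

Let $v\in\mathbb R^T$ have a density, with $\mathbb Ev=0$ and $\mathbb E\|v\|^2=1$. For a partition $(A_1,A_2)$ of $\mathbb R^T$, write $P_h=\mathbb P(v\in A_h)$, $\alpha_h=\mathbb E[v\mid A_h]$ and $\sigma_h^2=\mathbb E[\|v-\alpha_h\|^2\mid A_h]$. Call the partition *optimal* if it minimizes $P_1\sigma_1+P_2\sigma_2$.

Put $\xi=(\|v\|^2-1)/2$ and $\eta=(\|v\|^2+1)/2$. Equip the space of functions
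$$\ell=a'v+b\xi+c\eta\qquad\text{with the form}\qquad\langle\ell,\ell\rangle=\|a\|^2+b^2-c^2 .$$
Then $\mathbb E\ell=c$. With $k=b+c$, we have $\nabla\ell=a+kv$ and
$$\langle\ell,\ell\rangle=\|\nabla\ell\|^2-2k\ell\quad\text{at every }v.\tag{2.1}$$
If $\langle\ell,\ell\rangle=1$, the set $\{\ell=0\}$ is a sphere of radius $1/|k|$, or a hyperplane if $k=0$, with unit normal $\nabla\ell$.

**Proposition 1.** *An optimal partition exists, and*
$$\psi:=1-\min\,(P_1\sigma_1+P_2\sigma_2)^2=\max_{\langle\ell,\ell\rangle=1}\big\{(\mathbb E|\ell|)^2-(\mathbb E\ell)^2\big\}.\tag{2.2}$$
*Up to null sets, the optimal partitions are exactly those given by the sign of a maximizer $\ell$.*

## 3. Asymptotic Theory

### 3.1. Simple Case

Suppose there is one true group and there are no covariates, so $y_i=\alpha^0+u_i$. Let the $u_i$ be i.i.d. spherical Student vectors with $\nu\in(2,\infty]$ degrees of freedom and covariance $\sigma^2I_T$. The case $\nu=\infty$ is the normal law. For finite $\nu$, the vector $v=u_i/(\sigma\sqrt T)$ has density
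$$f(v)\propto\big((\nu-2)/T+\|v\|^2\big)^{-(\nu+T)/2}.$$

**Theorem 1.** *Let $T\ge3$. Up to null sets and labels, the optimal partitions are as follows.*

*a. If $\nu>T+2$, they are the pairs of half-spaces whose boundary contains the origin.*

*b. If $\nu<T+2$, there is exactly one: a ball centered at the origin and its complement.*

*c. If $\nu=T+2$, they are the partitions in (a), together with every ball $\{\|v-z\|^2<1+\|z\|^2\}$, $z\in\mathbb R^T$, paired with its complement.*

*Moreover, fit WGFE with $G=2$ and let $N\to\infty$. Almost surely, the share of individuals on which $\widehat\gamma$ differs from the nearest optimal partition tends to zero. In case (a), $\widehat J\to0$. In case (b), both $\widehat\alpha_h\to\alpha^0$ and $\widehat J$ tends to a positive constant.*

Student errors are normal errors multiplied by an individual volatility that has a continuous distribution, so the theorem has two readings. Below the threshold, WGFE turns that continuum into two discrete types. Above it, WGFE ignores the dispersion in volatility completely. Partitions that use both means and variances are optimal only at the threshold itself.

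### 3.2. The General Case

I now return to (1.1), with errors that are identically distributed and independent over both individuals and time.

**Assumption 1.** (Homoskedastic long panel).

a. The $u_{it}$ are i.i.d. from a fixed law with mean zero, variance $\sigma^2$, third moment zero, and kurtosis $\kappa=\mathbb Eu_{it}^4/\sigma^4\in(1,\infty)$.

b. The $g_i^0$ and $\alpha_g^0$ are nonrandom, and the share of group $g$ tends to $P_g^0>0$. Also $\|\alpha_g^0\|\le M\sqrt T$ for a constant $M$, and $\liminf T^{-1}\|\alpha_g^0-\alpha_{\tilde g}^0\|^2>0$ for $g\ne\tilde g$.

c. $G>G^0$ are fixed, $T\to\infty$ and $N/T\to\infty$.

d. $N^{-1}\sum_i\|x_i(\widehat\theta-\theta^0)\|^2\to_p0$.

Part (b) is the usual separation condition. Part (d) is vacuous without covariates. For covariates with bounded second moments, it holds whenever $\widehat\theta-\theta^0=o_p(T^{-1/2})$. I assume this rate, and do not derive it for the jointly estimated slope.

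Write $P^*=\max_gP_g^0$ and
$$\lambda=\rho\,(\kappa-1)/2 .$$
A *normal scale mixture* is the law of $sZ$, where $Z$ is standard normal and independent of $s\ge0$.

**Theorem 2.** *Suppose Assumption 1 holds.*

*a. If $\lambda<1$, then $T\widehat J\to_p0$.*

*b. If $\lambda>1$, $G=G^0+1$, and the error law is a normal scale mixture, then*
$$T\widehat J\to_p\sigma^2P^*\,\frac{\kappa-1}{2\pi}.$$
*Apart from $o_p(N)$ individuals, $\widehat\gamma$ is the true grouping with one group of limiting share $P^*$ cut according to the sign of $T^{-1}\sum_tu_{it}^2-\sigma^2$. Each $\widehat\alpha_h$ is within Euclidean distance $o_p(1)$ of the corresponding $\alpha_g^0$.*

*c. If $\lambda>\pi(G-G^0)/2$, then with no further condition on the error law,*
$$T\widehat J\ge\sigma^2P^*\,\frac{\kappa-1}4\Big(\frac2\pi-\frac{G-G^0}\lambda\Big)-o_p(1).$$

For intuition, take $\sigma=1$. The proof shows that within a true group, the estimator acts as $k$-means on the extended vector $\big(u_i,\sqrt{2\rho}\,(\|u_i\|-\sqrt T)\big)$. The first $T$ coordinates have variance one and the last has limiting variance $\lambda$.

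With known groups and slope, $\widehat J=O_p(1/(NT))$, so the natural scaling is $d_{NT}=NT$. In cases (b) and (c), $\tau_{NT}$ then grows in proportion to $N$ although the null hypothesis is true.

The theorem does not cover $\lambda=1$, skewed errors, or bounded $N/T$. Outside the setting of (b), it leaves the range $1<\lambda\le\pi(G-G^0)/2$ open.

## 4. Illustrations

The table gives the limit of $T\widehat J/(\sigma^2P^*)$ with one spare group. All the laws are normal scale mixtures (Andrews and Mallows, 1974), so the entries follow from Theorem 2.

| Law of $u_{it}$ | $\kappa$ | GFE | WGFE | Likelihood |
|---|---|---|---|---|
| Normal | 3 | 0 | 0 | at the threshold |
| Logistic | 4.2 | 0 | 0 | 0.51 |
| Student, 8 d.f. | 4.5 | 0 | 0 | 0.56 |
| Laplace | 6 | 0 | 0.80 | 0.80 |
| Student, 5 d.f. | 9 | 0 | 1.27 | 1.27 |

The effect in Theorem 1 is large at common panel lengths. At $\nu=T+2$ the unit ball is optimal, and the variance outside it is $\big((1+m)/(1-m)\big)^2$ times the variance inside, where $m=\mathbb E|v_1|$. For $T=10$, as in the earnings application of Rivero (2023), this ratio is about $2.7$. A half-space attains the same value of the criterion with a ratio of one.

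## Appendix A. Proofs

### A.1. Proof of Proposition 1

Write $\mathbb E[\,\cdot\,;A]$ for the expectation restricted to $\{v\in A\}$. Since
$$(P_h\sigma_h)^2=P_h\,\mathbb E[\|v\|^2;A_h]-\|\mathbb E[v;A_h]\|^2,$$
the criterion is continuous in the moment vector $\mathbb E[(1,v,\|v\|^2);A_1]$. By Lyapunov's convexity theorem, these vectors form a compact convex set $\mathcal K$. Hence the minimum is attained.

Fix a partition with $P_1P_2>0$, and let $\epsilon=\pm1$ on its two parts. Put
$$e_h=\frac{\|v-\alpha_h\|^2+\sigma_h^2}{2\sigma_h},\qquad D=\frac{\|\alpha_1-\alpha_2\|^2+(\sigma_1-\sigma_2)^2}{\sigma_1\sigma_2}.$$
The variance decomposition gives $1-(P_1\sigma_1+P_2\sigma_2)^2=P_1P_2\sigma_1\sigma_2D$.

Polarizing (2.1) and evaluating at $\alpha_h$ gives $\mathbb E[\ell\mid A_h]=-\sigma_h\langle\ell,e_h\rangle$. It follows that $e_1-e_2$ and $e_1+e_2$ are orthogonal, with squared lengths $D$ and $-(D+4)$, and that
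$$(\mathbb E\epsilon\ell)^2-(\mathbb E\ell)^2=P_1P_2\sigma_1\sigma_2\big(\langle\ell,e_1-e_2\rangle^2-\langle\ell,e_1+e_2\rangle^2\big).$$
If $D>0$, expand $\ell$ in an orthonormal frame that starts with the directions of $e_1+e_2$ and $e_1-e_2$, so that $-\ell_0^2+\ell_1^2+\|\ell_\perp\|^2=1$. The bracket equals $D(1-\|\ell_\perp\|^2)-4\ell_0^2$, whose maximum is $D$. If $D=0$, then $e_1=e_2$ and the maximum is again $D$. Therefore
$$\psi=\max_{\epsilon,\ell}\big\{(\mathbb E\epsilon\ell)^2-(\mathbb E\ell)^2\big\}.$$
For fixed $\ell$, the maximizers are $\epsilon=\pm\operatorname{sign}\ell$. ∎

### A.2. Proof of Theorem 1 (Optimal groups in short panels)

**Lemma 1.** *Let $\delta\in[-1,1)\setminus\{0\}$, $K>0$ and $\zeta=(1+\delta)K<1$. Give the unit sphere of $\mathbb R^T$ a density proportional to $W=(1-\zeta x)^{-T/(1+\delta)}$, where $x$ is the first coordinate, and $W=e^{TKx}$ if $\delta=-1$. Then the mean $A$ of $x$ satisfies $(A-K)/\delta<KA^2$.*

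*Proof.* Regard $A$ as a function of $K$, and let $J_j$ be the mean of $x^j/(1-\zeta x)$. Then
$$1=J_0-\zeta J_1,\qquad A=J_1-\zeta J_2,\qquad A'=T(J_2-AJ_1).$$
The spherical integration by parts $(T-1)\int xW=\int(1-x^2)\partial_xW$ gives $(T-1)A=TK(J_0-J_2)$. Eliminating the $J_j$, and writing $\Delta=A-K(1+\delta A^2)$, yields
$$(1-\zeta^2)A'=1-A^2-(T-1)\Delta/K .$$
The function $A$ is analytic and odd, with $A'(0)=1$. Comparing coefficients gives
$$\Delta=-\frac{\delta(1-\delta)}{T+2}K^3+O(K^5),$$
so $\Delta/\delta<0$ for small $K>0$.

At a positive zero of $\Delta$ we have $0<A<1$ and $1-\zeta^2=(1-A^2)(1-\delta^2A^2)/(1+\delta A^2)^2$. The differential equation then gives
$$\frac{\Delta'}\delta=-\frac{(1-\delta)(1+\delta A^2)A^2}{1-\delta^2A^2}<0 .$$
Hence $\Delta/\delta$ cannot reach zero from below. ∎

Now put
$$\delta=\frac{T+2-\nu}{T+\nu-2}\in[-1,1),\qquad q=\eta+\delta\xi>0 .$$
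For finite $\nu$ we have $f\propto q^{-1-T/(1+\delta)}$. For all $\nu$, differentiation gives
$$\nabla(qf)=-Tvf,\qquad\operatorname{div}(qfv)=-T(1-\delta)\xi f.\tag{A.1}$$

Let $\ell$ be a maximizer in (2.2). After a change of sign and a rotation,
$$\ell=av_1+b\xi+c\eta,\qquad a\ge0,\qquad k=b+c\ge0,\qquad a^2+b^2=1+c^2 .$$
Write $S=\{\ell=0\}$, $\epsilon=\operatorname{sign}\ell$ and $U=\mathbb E|\ell|$, so that $U^2=\psi+c^2$. Taking $v_1$ in (2.2) shows $\psi\ge\psi_0:=(\mathbb E|v_1|)^2$. Define the surface integrals
$$B(m,n)=\frac{2U}\psi\int_Smnf,\qquad\beta(m)=\frac{B(q,m)}T .$$

**Step 1: optimality conditions.** For $m$ in the function space of Section 2.3 and small $s$, homogeneity in (2.2) gives
$$(\mathbb E|\ell+sm|)^2\le\psi\langle\ell+sm,\ell+sm\rangle+(c+s\mathbb Em)^2,$$
with equality at $s=0$. The first-order terms give
$$U\,\mathbb E[\epsilon m]=\psi\langle\ell,m\rangle+c\,\mathbb Em.\tag{A.2}$$
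If $k>0$, then $\mathbb E|\ell+sm|=U+s\mathbb E[\epsilon m]+s^2\int_Sm^2f+o(s^2)$. The second-order terms give
$$B(m,m)\le\langle m,m\rangle+(\mathbb Em)^2/U^2\qquad\text{whenever }\langle\ell,m\rangle=0.\tag{A.3}$$

The functions
$$m_0=\frac{\eta+c\ell}{\sqrt{1+c^2}},\qquad m_1=\frac{a\xi-bv_1}{\sqrt{1+c^2}},\qquad m_j=v_j\quad(2\le j\le T)$$
are orthogonal to $\ell$. The first has squared length $-1$ and mean $\sqrt{1+c^2}$. The others have squared length $1$ and mean zero. Since $\|v\|^2+\xi^2=\eta^2$, on $S$ we have $\sum_{j\ge1}m_j^2=m_0^2=\eta^2/(1+c^2)$. So for $k>0$,
$$\sum_{j\ge1}B(m_j,m_j)=\frac{B(\eta,\eta)}{1+c^2}\le\min\Big\{T,\ \frac{1+c^2}{U^2}-1\Big\}.\tag{A.4}$$

**Step 2: boundary moments.** Integrate (A.1) over $\{\ell<0\}$. If $k=0$, the terms at infinity vanish because $\nu>2$. On $S$ we have $\partial_1\ell=a+kv_1$ and $v'\nabla\ell=b+k\xi$. Using $\mathbb Ev=0$, $\mathbb E\xi=0$ and (A.2), we obtain
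$$\beta(a+kv_1)=a,\qquad\beta(b+k\xi)=(1-\delta)b.\tag{A.5}$$
Also $av_1+k\xi+c=0$ on $S$. For $k>0$, put $p=c-\delta b$ and $y=-\delta b/k$. Solving these three linear equations gives $\beta(\xi)=y-bp$ and
$$\beta(1)=a^2+(1-\delta)kb=1+kp,\quad\ \beta(\eta)=1+cp+y,\quad\ \beta(q)=1+p^2+(1+\delta)y.\tag{A.6}$$

Next, for $j\ge2$, the field $fv_j(v_j\mathbf e_1-v_1\mathbf e_j)$ has divergence $-v_1f$, where the $\mathbf e_j$ are the coordinate vectors. Hence
$$\mathbb E[\epsilon v_1]=2a\int_Sv_j^2f .\tag{A.7}$$
By (A.2), this gives $B(v_j,v_j)=1$ when $a>0$.

Identity (A.7) does not use optimality, so it also applies to $\ell=v_1$. Define $B_0(m,n)=2\psi_0^{-1/2}\int_{v_1=0}mnf$. Then $B_0(v_2,v_2)=1$. Given $v_1=0$, the other coordinates are Student with $\nu+1$ degrees of freedom. Their moments give $B_0(1,\|v\|^2)=T-1$ and
$$D_0:=B_0(1,1)=T\,\frac{\nu-1}{\nu-2},\qquad D_2:=B_0(\|v\|^2,\|v\|^2)=\frac{T^2-1}T\cdot\frac{\nu-2}{\nu-3},$$
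with $D_2=\infty$ for $\nu\le3$. If $\delta>0$, both exceed $T+1$. If $\delta\le0$, then $D_2\le D_0\le T+1$.

**Step 3: hyperplanes.** Suppose $k=0$ and $\delta\ne0$. Then $a=1$, and (A.5) gives $\beta(1)=1$ and $\delta b=0$. Hence $\ell=v_1$ and $B=B_0$.

Inequality (A.3) still holds for $m=\xi$. Indeed, $\mathbb E|v_1+s\xi|-U=\mathbb E(|s\xi|-|v_1|)_+$ by symmetry. After rescaling $v_1$ by $s$, Fatou's lemma shows that this quantity divided by $s^2$ has lower limit at least $\int_S\xi^2f$. Thus
$$\tfrac14\big[D_0+D_2-2(T-1)\big]=B_0(\xi,\xi)\le1 ,$$
which fails if $\delta>0$.

**Step 4: centered spheres require $\delta\ge0$.** Suppose $a=0$, and let $r=1/k$. Then $b^2=1+c^2$, and on $S$ both $q$ and $\eta=br$ are constant. By (A.6),
$$B(\eta,\eta)=T\beta(1)\eta^2/q=T(1+c^2)(1-\delta)\eta/q .$$
So (A.4) requires $0\le q-(1-\delta)\eta=\delta r^2$.

**Step 5: if $a,k>0$ and $\delta\neq0$, then $b<0$.** Parametrize $S$ by its unit normal, whose first coordinate is $x=a+kv_1$. On $S$ we have $k^2\|v\|^2=1+a^2-2ax$, so
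$$k^2q=\beta(1)+\delta-(1+\delta)ax .$$
The measure $qf$ on $S$ is therefore proportional to the one in Lemma 1, with $K=a/(\beta(1)+\delta)$. By (A.5), its mean is $A=a/\beta(1)$. Hence $(A-K)/\delta=AK/a$, and the lemma gives $aA>1$. This says $a^2>\beta(1)=a^2+(1-\delta)kb$, so $b<0$.

**Step 6: $k>0$ and $b<0$ are impossible if $\delta>0$.** The Cauchy–Schwarz inequality $B(q,\eta)^2\le B(q,q)B(\eta,\eta)$ and (A.4) give $\beta(\eta)^2\le(1+c^2)\beta(q)$. But $y>0$ and $c=k+|b|$, so (A.6) gives
$$\beta(\eta)^2-(1+c^2)\beta(q)=y\big[y+(1-\delta)(1+c^2)+\delta|b|(2c-k)\big]>0 .$$

**Step 7: $k>0$ and $b\le0$ are impossible if $\delta\le0$.** Here $c>0$. Put $s=-b/c\in[0,1)$, so that $a^2=1+(1-s^2)c^2\ge1$. By (A.7), the left side of (A.4) is at least $T-1$. Hence $TU^2\le1+c^2$, and so
$$c^2\le\frac{1-T\psi_0}{T-1}.\tag{A.8}$$

Write $\ell=av_1+w$, where $w=\frac c2\big[(1+s)+(1-s)\|v\|^2\big]>0$. Then $B_0(w,w)=c^2D$, with
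$$D=\tfrac14\big[(1+s)^2D_0+2(1-s^2)(T-1)+(1-s)^2D_2\big]\le\min\{D_0,\ T+s^2\}.$$
Since $T\ge3$, the density of $v_1$ given $\|v\|$ is largest at zero. By this and symmetry,
$$U=a\sqrt{\psi_0}+\mathbb E(w-a|v_1|)_+\le a\sqrt{\psi_0}+\frac1a\int_{v_1=0}w^2f=\sqrt{\psi_0}\Big(a+\frac{c^2D}{2a}\Big).$$
Square this, use $U^2\ge\psi_0+c^2$, cancel $\psi_0$ and divide by $c^2$. The result is
$$1\le(T+1)\psi_0+\psi_0D_0^2c^2/4 .$$
Put $\mu=T\psi_0$. Then (A.8), $T\ge3$ and $\mu(1-\mu)\le1/4$ give
$$1\le\frac43\mu+\frac3{32}\Big(\frac{\nu-1}{\nu-2}\Big)^2.\tag{A.9}$$
Watson's (1959) inequality $\Gamma(z+1)^2\ge(z+\frac14)\Gamma(z+\frac12)^2$, valid for $z\ge0$, gives
$$\mu=\frac{(\nu-2)\,\Gamma(\frac{\nu-1}2)^2}{\pi\,\Gamma(\frac\nu2)^2}\le\frac2\pi\cdot\frac{\nu-2}{\nu-3/2},$$
with $\mu=2/\pi$ for $\nu=\infty$. We have $\nu\ge T+2\ge5$. If $\nu\le6$, the right side of (A.9) is at most $\frac{64}{27\pi}+\frac16<0.93$. If $\nu\ge6$, it is at most $\frac8{3\pi}+\frac{75}{512}<0.996$. Both contradict (A.9).

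**Step 8: the maximizers.** If $\delta<0$, Steps 3, 4, 5 and 7 leave only $\ell=v_1$ and its rotations. This proves (a).

If $\delta>0$, Steps 3, 5 and 6 leave only centered spheres. With $L=\log\|v\|^2$ and $l=\log r^2$, the objective in (2.2) at radius $r$ is
$$e^l\;\mathbb E(e^{L-l}-1)_+\;\mathbb E(1-e^{L-l})_+ .$$
The density of $L$ is log-concave, so each expectation is a convolution of log-concave functions. The objective is thus log-concave in $l$. It is also analytic and nonconstant, so its maximizer is unique. This proves (b).

If $\delta=0$, then $\eta f\propto\eta^{-T}$. Under this probability density, the stereographic image $(v,\xi)/\eta$ is uniform on the unit sphere of $\mathbb R^{T+1}$. So the objective depends only on $|c|$. If a maximizer had $c\ne0$, then $\sqrt{1+c^2}\,v_1+|c|\eta$ would also be one, contradicting Step 7. The maximizers are therefore all $\ell$ with $c=0$, which is (c). This symmetry also gives $\mathbb E|\xi|=\mathbb E|v_1|$ and $\mathbb E[\eta\operatorname{sign}\xi]=0$, which yield the ratio in Section 4.

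**Step 9: the sample.** The support function of $\mathcal K$ is $\ell\mapsto\mathbb E\ell_+$. Almost surely, its sample version converges for every $\ell$. Hence every limit point of the moment vector of the first estimated group lies in $\mathcal K$. Comparing with a fixed optimal partition, and using continuity of the criterion, shows that the limit is the moment vector of an optimal set $\{\ell>0\}$.

Let $\widehat\epsilon_i=\pm1$ be the estimated labels. Along the corresponding subsequence, the sample mean of $|\ell|-\widehat\epsilon\,\ell$ tends to zero. Since $\mathbb P(\ell=0)=0$, the share of individuals with $\widehat\epsilon\ne\operatorname{sign}\ell$ vanishes. The limits of $\widehat\alpha_h$ and $\widehat J$ follow from convergence of the moment vectors. ∎

### A.3. Proof of Theorem 2 (The kurtosis threshold)

Rescale so that $\sigma=1$ and $\phi(1)=\phi'(1)=1$. Then $R(s)=s^2-\phi(s^2)$ satisfies, for some constant $C_\phi$,
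$$0\le R(s)\le C_\phi(s-1)^2\quad(s\ge0),\qquad R(s)=(2\rho+o(1))(s-1)^2\quad(s\to1).\tag{A.10}$$
Put $\omega^2=(\kappa-1)/4$, so that $\lambda=2\rho\omega^2$, and let $z_i=(\|u_i\|-\sqrt T)/\omega$. Let $z_i^\circ=\sum_t(u_{it}^2-1)/(2\omega\sqrt T)$. Then $z_i=z_i^\circ+o_p(1)$ and $|z_i|\le2|z_i^\circ|$. So $z_i$ is asymptotically standard normal and $z_i^2$ is uniformly integrable.

Within each true group, the following hold in probability.

1. The empirical and true laws of $(u_i,z_i)$ differ by $o(1)$, uniformly over half-spaces of $\mathbb R^{T+1}$. This is the Vapnik–Chervonenkis bound, since the class has dimension $T+2=o(N)$.
2. The average of $u_iu_i'$ has largest eigenvalue at most $1+o(1)$. By Yin et al. (1988), for i.i.d. standardized entries with a fourth moment, that eigenvalue tends to $(1+\sqrt\varepsilon)^2$ when dimension over sample size tends to $\varepsilon$. Pad $u_i$ with independent coordinates to reach this ratio, and let $\varepsilon\downarrow0$.
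3. The average of $z_i^2$ tends to one.

By the subsequence criterion for convergence in probability, I may assume that these facts and Assumption 1(d) hold almost surely, and fix such an outcome. The rest of the proof is deterministic, and I pass to further subsequences freely.

**Lemma 2.** *Let $\Pi$ be any sequence of $T\times k$ matrices with orthonormal columns, with $k$ fixed. There are unit vectors $d$ with $\Pi'd=0$ such that, along a subsequence, the empirical law of $(\Pi'u_i,d'u_i,z_i)$ in each true group converges in the quadratic Wasserstein distance $W_2$ to the law of $(X,Z_1,Z_2)$. These three components are independent, $Z_1$ and $Z_2$ are standard normal, and $X$ is the limit in law of $\Pi'u$ for a fresh error vector $u$. Moreover, $\mathbb EX=0$ and $\mathbb EXX'=I_k$.*

*Proof.* Take $k+1$ disjoint blocks of $\lfloor T/(k+1)\rfloor$ periods. Choose a unit vector $d$ that is constant on each block, zero elsewhere, and orthogonal to $\Pi$. Then $\max_t|d_t|=O(T^{-1/2})$.

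By tightness, $(\Pi'u,d'u,z)$ converges in law along a subsequence. Fix $\mu\in\mathbb R^k$, let $a=\Pi\mu$, and let $L=\{t:|a_t|>T^{-1/4}\}$. Then $|L|=O(\sqrt T)$, so the periods in $L$ contribute $o_p(1)$ to $d'u$ and to $z^\circ$.

By Lindeberg's theorem, the contributions of the remaining periods to $(a'u,d'u,z^\circ)$ are asymptotically jointly normal. They are asymptotically uncorrelated, because $\mathbb Eu_t^3=0$ and $\sum_{t\notin L}a_td_t=-\sum_{t\in L}a_td_t\to0$. They are also independent of $\sum_{t\in L}a_tu_t$. Hence $(Z_1,Z_2)$ is standard normal and independent of $\mu'X$ for every $\mu$, and therefore of $X$. The moments of $X$ follow from the boundedness of $\mathbb E(a'u)^4$.

By fact 1 and the Cramér–Wold device, the empirical laws have the same weak limit. By facts 2 and 3, their second moments are at most $k+2+o(1)$. Since $k+2$ is the second moment of the limit, the convergence holds in $W_2$. ∎

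Replacing $u_i$ by $u_i-x_i(\widehat\theta-\theta^0)$ changes $(u_i,z_i)$ by $o(1)$ in empirical mean square, so Lemma 2 survives. I make this replacement from now on.

For a set $C$ of individuals, write $P_C$ for its share of the sample, and use bars for averages over $C$. If $C$ lies within a true group, apply Lemma 2 with $\Pi$ the direction of $\bar u_C$. Convergence in $W_2$ makes squares uniformly integrable, so
$$P_C\big(\|\bar u_C\|^2+\overline{z^2}_C\big)\ \text{ is }O(1),\ \text{ and is }o(1)\text{ if }P_C\to0.\tag{A.11}$$
If $C$ is a whole true group, the same argument gives $\|\bar u_C\|\to0$ and $\bar z_C\to0$.

**Step 1: expansion of the criterion.** The *cells* of a grouping are its nonempty intersections with the true groups. Along a subsequence their shares converge. Call a cell *large* if the limit is positive and *small* otherwise. Define
$$\mathcal G_1=\sum_CP_C\|\bar u_C\|^2,\qquad\mathcal G_2=\sum_CP_C\bar z_C^2,\qquad\mathcal G=\mathcal G_1+\lambda\mathcal G_2 .$$
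All three are $O(1)$. The per-period variance $s_C^2$ within a cell satisfies
$$Ts_C^2=T+2\omega\sqrt T\,\bar z_C+\omega^2\overline{z^2}_C-\|\bar u_C\|^2 .$$
For a large cell, this gives $\sqrt T(s_C-1)=\omega\bar z_C+o(1)$. For any cell, the triangle inequality gives
$$\sqrt T\,|s_C-1|\le\omega\big(\overline{z^2}_C\big)^{1/2}+\|\bar u_C\| ,$$
so $TP_C(s_C-1)^2\to0$ for a small cell. With $\bar Q=\sum_i\|u_i\|^2/(NT)$, (A.10) now gives
$$T\sum_CP_C\,\phi(s_C^2)=T\bar Q-\mathcal G+o(1).\tag{A.12}$$
Call a grouping *pure* if each of its groups lies within a true group. For a pure grouping, the left side of (A.12) is $TQ_\phi$.

**Step 2: reduction to a pure grouping.** For each estimated group, write $\widehat\sigma_h^2=\tilde s_h^2+I_h$. Here $\tilde s_h^2$ is the weighted average of $s_C^2$ over its cells, and $I_h$ is the per-period variance between their means. By concavity and (A.12),
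$$TQ_\phi(\widehat\gamma)\ge T\bar Q-\mathcal G(\widehat\gamma)+H+o(1),\qquad H=T\sum_hP_h\big[\phi(\widehat\sigma_h^2)-\phi(\tilde s_h^2)\big].$$
Every term of $H$ is nonnegative. The true grouping has $Q_\phi\le\bar Q$, so $H=O(1)$.

If a group contained two large cells, then $\tilde s_h^2\to1$ while separation would keep $I_h$ away from zero, and $H$ would diverge. So there are at most $G$ large cells. Merge each small cell into a large cell of the same true group. This gives a pure grouping $\gamma^*$ with at most $G$ groups, and $\mathcal G_j(\gamma^*)=\mathcal G_j(\widehat\gamma)+o(1)$ by (A.11). Comparing $\widehat\gamma$ with $\gamma^*$, and then with any pure $\gamma$ having at most $G$ groups, shows that
$$H\to0,\qquad\mathcal G(\gamma^*)\ge\mathcal G(\gamma)-o(1).\tag{A.13}$$

Next, $TP_hI_h\to0$ for every $h$. If $\widehat\sigma_h\le2(M+1)$, this follows from $H\to0$, since the slope of $\phi$ is bounded away from zero on bounded intervals. Otherwise, the bound $\widehat\sigma_h\le M+1+\omega(\overline{z^2}_h/T)^{1/2}$ gives $TP_h\widehat\sigma_h^2\le4\omega^2P_h\overline{z^2}_h$. The right side is $O(1)$, so $P_h\to0$, and then it is $o(1)$ by (A.11).

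Combined with Step 1, this gives $\sqrt T(\widehat\sigma_h-1)=\omega\bar z_C+o(1)$ for a group containing a large cell $C$. It gives $TP_h(\widehat\sigma_h-1)^2\to0$ for any other group. Since $\sum_CP_C\bar z_C\to0$,
$$T\widehat J=\omega^2\,\mathcal G_2(\gamma^*)+o(1).\tag{A.14}$$

**Step 3: proof of (a).** Let the columns of $\Pi$ span the cell means $\bar u_C$ of $\gamma^*$. By Lemma 2, within each true group the empirical laws of $(\Pi'u_i,z_i)$ and $(\Pi'u_i,d'u_i)$ have the same $W_2$ limit. So there is a permutation $i\mapsto i'$, preserving the true groups, with
$$\frac1N\sum_i\big\|(\Pi'u_{i'},d'u_{i'})-(\Pi'u_i,z_i)\big\|^2\to0 .$$
Apply it to the cells of $\gamma^*$. Since $\Pi'd=0$, the resulting pure grouping has
$$\mathcal G\ge\mathcal G_1\ge\mathcal G_1(\gamma^*)+\mathcal G_2(\gamma^*)-o(1).$$
By (A.13), $(1-\lambda)\mathcal G_2(\gamma^*)\le o(1)$. Now use (A.14).

**Step 4: proof of (c).** Cut a largest true group according to the sign of $z_i$. By Lemma 2 and (A.13),
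$$\mathcal G(\gamma^*)\ge\frac2\pi\lambda P^*-o(1).\tag{A.15}$$
If $\gamma^*$ cuts true group $g$ into $k_g$ cells, their centered means span at most $k_g-1$ dimensions. By Lemma 2 and Jensen's inequality, these cells contribute at most $(k_g-1)P_g^0+o(1)$ to $\mathcal G_1$. Hence $\mathcal G_1(\gamma^*)\le(G-G^0)P^*+o(1)$. Together with (A.14) and (A.15), this proves (c).

**Step 5: proof of (b).** The unique optimal two-level quantizer of a standard normal $Z$ cuts at zero (Cox, 1957; Fleischer, 1964). Equivalently, every indicator $\chi$ with mean $p$ satisfies
$$(\mathbb EZ\chi)^2\le\tfrac2\pi\,p(1-p),$$
and for $0<p<1$ equality holds only if $\chi=1\{\pm Z>0\}$. For a scale mixture $Y=sZ$, put $p_s=\mathbb E[\chi\mid s]$. Conditioning on $s$, then applying the Cauchy–Schwarz and Jensen inequalities, gives
$$(\mathbb EY\chi)^2\le\tfrac2\pi\Big(\mathbb E\,s\sqrt{p_s(1-p_s)}\Big)^2\le\tfrac2\pi\,\mathbb EY^2\;p(1-p).\tag{A.16}$$

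By (A.15) and $G=G^0+1$, the grouping $\gamma^*$ cuts exactly one true group $g$. Call the cells $C_+$ and $C_-$, with limiting proportions $p$ and $1-p$ in $(0,1)$. Their extended means $\mu_\pm=(\bar u_{C_\pm},\sqrt\lambda\,\bar z_{C_\pm})$ satisfy $p\mu_++(1-p)\mu_-\to0$. So
$$\mathcal G(\gamma^*)=P_g^0\,\frac p{1-p}\|\mu_+\|^2+o(1).$$

Write $\mu_+/\|\mu_+\|=(n\cos\vartheta,\sin\vartheta)$ with $\|n\|=1$, and pass to a subsequence on which $\vartheta$ converges. Put $Y_i=\cos\vartheta\,n'u_i+\sqrt\lambda\sin\vartheta\,z_i$. Within group $g$, the empirical law of $(Y_i,1\{i\in C_+\})$ converges along a subsequence to that of a pair $(Y,\chi)$, and $p\|\mu_+\|\to\mathbb EY\chi$.

Each $n'u$ is a normal scale mixture with unit variance. The scales are tight, so the limit $X$ in Lemma 2 is also such a mixture. Hence so is $Y=\cos\vartheta\,X+\sqrt\lambda\sin\vartheta\,Z_2$. Now (A.15) and (A.16) give
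$$\frac2\pi\lambda P^*\le\lim\mathcal G(\gamma^*)=P_g^0\,\frac{(\mathbb EY\chi)^2}{p(1-p)}\le\frac2\pi P_g^0\big(\cos^2\vartheta+\lambda\sin^2\vartheta\big).$$
Since $\lambda>1$, equality holds throughout. Thus $P_g^0=P^*$, $\cos\vartheta=0$ in the limit, and $\chi=1\{\pm Z_2>0\}$. This is the stated description of the grouping.

It also gives $\mathcal G_1(\gamma^*)\to0$ and $\mathcal G_2(\gamma^*)\to2P^*/\pi$. The first limit, together with $TP_hI_h\to0$, gives the claim about $\widehat\alpha_h$. The second, together with (A.14), gives $T\widehat J\to P^*(\kappa-1)/(2\pi)$. ∎
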